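\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DD}{\mathbb D}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\CM}{\mathcal C_M}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Uniqueness and optimal control of steady second grade fluids\\[1mm] at all Reynolds numbers, for a cone of forces\\[1mm] in nearly circular slip domains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study steady plane second grade fluids, Navier--Stokes fluids included, with a stress-free slip condition. Let $M>1$, and let the domain be close to a disc, in terms of $M$ only, without being a disc. We prove that a force whose curl is nonnegative and at most $M$ times its mean drives exactly one steady flow, whatever the viscosity, the viscoelastic parameter and the size of the force. For controls in this cone we obtain optimality conditions with a unique adjoint state, and the convergence of optimal solutions in the Newtonian limit, without smallness conditions. Some restriction on the force is needed: in nearly circular ellipses, arbitrarily small forces can drive two steady Navier--Stokes flows.
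\end{abstract}

\section{Introduction}

A thermodynamically admissible fluid of second grade \cite{DF} has two material constants, a viscosity $\nu>0$ and a viscoelastic parameter $\alpha\ge0$. Its steady motion in a bounded, simply connected domain $\Omega\subset\mathbb R^2$ with a slip wall $\Gamma$ is described by
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nu\Delta y+\curl(y-\alpha\Delta y)\,y^\perp+\nabla\pi=u,\qquad \dv y=0&\mbox{in }\Omega,\\[1mm]
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\mbox{on }\Gamma .
\end{array}\right.
\end{equation}
Here $y^\perp=(-y_2,y_1)$, $Dy$ is the symmetric gradient, $n$ is the outer normal and $\tau=n^\perp$. For $\alpha=0$ these are the Navier--Stokes equations.

Steady flows of class $H^3$ exist as soon as $u$ and $\curl u$ are square integrable. For no-slip walls this goes back to Cioranescu and Ouazar \cite{CO}. For slip walls, discs excepted, it follows from the method of Busuioc and Ratiu \cite{BR}; see \cite{AC}. The uniqueness theorems for steady flows in \cite{CO,GS,Be,AC} all require small data.

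The same restriction governs the control theory. Arada and Cipriano \cite{AC} considered the problem
$$(P_\alpha)\qquad \mbox{minimize } J(u,y)=\tfrac12\|y-y_d\|_2^2+\tfrac\lambda2\|u\|_2^2\quad\mbox{subject to } u\in U_{ad}\mbox{ and }(\ref{state}).$$
They obtained optimality conditions, and passed to the limit $\alpha\to0$ in them, when the optimal control satisfies
\begin{equation}\label{small}
K_\Omega\left(\|u\|_2+\alpha\|\curl u\|_2\right)<\nu^2 .
\end{equation}
The no-slip case is treated in \cite{Ar}. The disc is excluded in \cite{AC} because rigid rotations defeat Korn's inequality. Moreover $K_\Omega$ grows at least like the fourth power of Korn's constant, so (\ref{small}) becomes more and more restrictive as $\Omega$ approaches a disc.

We show that in exactly these domains the size of the force is irrelevant, provided that its curl has one sign and is not too concentrated. The steady flow is then unique and nondegenerate for all $\nu$ and $\alpha$, and $(P_\alpha)$ can be analyzed without (\ref{small}). The force need not be close to a particular profile, and no symmetry is assumed.

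We know of no earlier uniqueness theorem for (\ref{state}) with $\alpha>0$ that allows arbitrarily large nonpotential forces. For the Navier--Stokes equations, the classical result valid at all Reynolds numbers is that of Marchioro \cite{Ma} (see also \cite{CFT}). It concerns forces in the first eigenspace on the torus, where the flow is explicit, and it gives global attraction, which we do not address. For generic large forces one has finiteness of the set of steady states \cite{FT}. Flows of the type predicted by Batchelor \cite{Ba} have been constructed at small viscosity \cite{FGLT}, but such constructions do not exclude other solutions. With slip walls, Galdi and Yamamoto \cite{GY} discuss uniqueness for small data and note its failure in circular domains.

Three ideas enter the proof. First, in the disc the slip condition says that the vorticity at a point of the wall is an \emph{average} of the vorticity inside. Positivity properties of this boundary condition are known for the linear biharmonic Steklov problem \cite{GaS}. We combine it with a minimum principle that is insensitive to convection, and find that near the disc every solution is relatively close to a rigid rotation. Second, a perturbation of the stream function can be treated as a displacement of the streamlines. This removes the Reynolds number from the estimates for the linearized equation. Third, these estimates leave one direction uncontrolled, the one in which Korn's inequality degenerates. It is handled by an inequality which expresses that the drag coefficient of the wall does not decrease when the fluid turns faster.

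Section 2 states the results and Section 3 collects the tools. Section 4 contains the estimates for the state equation and its linearization. The control-to-state mapping and the adjoint equation are studied in Sections 5 and 6, and the main results are proved in Section 7. Three lemmas on the disc are proved in the appendix.

\section{Statement of the main results}

Since $\nu$, $\alpha$ and the size of $u$ will be arbitrary, a dilation allows us to fix the perimeter. Let $\kappa$ be the curvature of $\Gamma$ as a function of arc length. We assume that
\begin{equation}\label{dom}
\Gamma\mbox{ is a smooth Jordan curve of length }2\pi,\qquad 0<\|\kappa-1\|_{C^4(\Gamma)}\le\eps_0,
\end{equation}
and we put $\eps=\|\kappa-1\|_\infty$. As usual, $H$ is the space of divergence-free fields in $L^2(\Omega)$ that are tangent to $\Gamma$, $V=H\cap H^1(\Omega)$, and $W$ consists of the fields in $V\cap H^2(\Omega)$ that satisfy the slip condition. A solution of (\ref{state}) is a field in $W\cap H^3(\Omega)$. When $\alpha=0$ and $u,\curl u\in L^2(\Omega)$, every weak solution in $V$ has this regularity. For $M>1$ we define the convex cone
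$$\CM=\Big\{u\in L^2(\Omega)\ \Big|\ \curl u\in L^\infty(\Omega),\quad 0\le\curl u\le\frac M{|\Omega|}\int_\Omega\curl u\,dx\Big\}.$$

\begin{theorem}\label{T1}
For every $M>1$ there are $\eps_0>0$ and $C$, depending only on $M$, with the following property. If $\Omega$ satisfies $(\ref{dom})$, then for all $\nu>0$, all $\alpha\ge0$ and all $u\in\CM$, problem $(\ref{state})$ has exactly one solution $y$. If $\curl u\not\equiv0$, this solution has exactly one stagnation point, and $m=\min\curl y$ satisfies
$$\curl y\le(1+C\eps)\,m,\qquad m\ge\frac{\|\curl u\|_\infty}{C\nu\eps^2}.$$
\end{theorem}

The last inequality shows that the Reynolds number $m/\nu$ takes arbitrarily large values. By reflection, uniqueness also holds on $-\CM$. The cone cannot be replaced by a ball of forces whose radius is independent of the domain.

\begin{proposition}\label{P2}
Let $\alpha=0$ and $\nu>0$. There are noncircular ellipses $\Omega_j$ converging to the unit disc, and smooth forces $u_j$ with $\|u_j\|_{C^1(\bar\Omega_j)}\to0$, for which $(\ref{state})$ has at least two solutions.
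\end{proposition}

In the next two statements $M$ and $\Omega$ are as in Theorem \ref{T1}, $\nu>0$, $\lambda\geq0$ and $y_d\in L^2(\Omega)$. The set $U_{ad}\subset\CM$ is nonempty, convex and closed in $L^2(\Omega)$, and it is bounded if $\lambda=0$. The linearization of (\ref{state}) at $y$ is
$$\mathcal A_y\phi=-\nu\Delta\phi+\curl(\phi-\alpha\Delta\phi)\,y^\perp+\curl(y-\alpha\Delta y)\,\phi^\perp .$$

\begin{theorem}\label{T3}
For every $\alpha\ge0$, problem $(P_\alpha)$ has a solution. For each solution $(\bar u,\bar y)$ there is a unique $\bar p\in H$ such that
\begin{equation}\label{adj}
(\mathcal A_{\bar y}\phi,\bar p)=(\bar y-y_d,\phi)\qquad\mbox{for all }\phi\in W\cap H^3(\Omega),
\end{equation}
and $(\bar p+\lambda\bar u,u-\bar u)\ge0$ for all $u\in U_{ad}$.
\end{theorem}

Equation (\ref{adj}) is the adjoint system of \cite{AC}, understood in the sense of transposition.

\begin{theorem}\label{T4}
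We have $\min(P_\alpha)\to\min(P_0)$ as $\alpha\to0$. If $\alpha_j\to0$ and $(\bar u_j,\bar y_j)$ solves $(P_{\alpha_j})$, then a subsequence converges to a solution of $(P_0)$. The states converge in $H^1(\Omega)$. The controls converge weakly in $L^2(\Omega)$, and strongly if $\lambda>0$.
\end{theorem}

\section{Notation and preliminary results}

\subsection{Functional setting}

The constants $c$, $C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $M$ and on Lebesgue exponents. In particular they do not depend on $\nu$, $\alpha$, $u$ or $\Omega$. Constants that may depend on all the data are written $K$. We decrease $\eps_0$ finitely many times without comment. We write $d$ for the distance to $\Gamma$, $\DD_r$ for the disc $\{|x|<r\}$, $\DD=\DD_1$, $(r,\vartheta)$ for polar coordinates, and $\{\zeta,\varphi\}=\nabla^\perp\zeta\cdot\nabla\varphi$.

After a translation, $\Gamma$ is within $O(\eps)$ of the unit circle in $C^2$ and is bounded in $C^6$. Hence the constants are uniform in the Sobolev, trace and Hardy inequalities, in the estimates for the Dirichlet Laplacian, and in Korn's inequality modulo rigid motions. The Poisson kernel satisfies
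\begin{equation}\label{poisson}
c\,d(x)\le P(x,x')\le C\,d(x)\,|x-x'|^{-2},\qquad x\in\Omega,\ x'\in\Gamma ,
\end{equation}
and $\partial_n\phi(x')=\int_\Omega P(x,x')\Delta\phi(x)\,dx$ if $\phi=0$ on $\Gamma$. Let $\psi_*$ solve $\Delta\psi_*=2$, $\psi_*|_\Gamma=0$. Then
\begin{equation}\label{torsion}
\|\psi_*-\tfrac12(|x|^2-1)\|_{W^{2,p}}\le C\eps\quad(p<\infty),\qquad -\psi_*\asymp d,\qquad \kappa\,\partial_n\psi_*=1+O(\eps).
\end{equation}
For $u\in\CM$, a boundary strip of area $|\Omega|/(2M)$ carries at most half of $\int\curl u$. Therefore
\begin{equation}\label{cone}
c\,\|\curl u\|_\infty\le-(\curl u,\psi_*)=(u,\nabla^\perp\psi_*)\le C\|u\|_2 .
\end{equation}

We write $y=\nabla^\perp\psi$ with $\psi|_\Gamma=0$, and
$$\omega=\Delta\psi=\curl y,\qquad q=\omega-\alpha\Delta\omega,\qquad f=\nu^{-1}\curl u .$$
The slip condition reads $\omega=2\kappa\,\partial_n\psi$ on $\Gamma$ (see \cite{CMR}). We use the spaces
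$$\X=W^{2,3/2}\cap W_0^{1,3/2},\qquad \Z=W^{2,3}\cap W_0^{1,3},\qquad \Y=\{\psi\in W^{3,3}\cap\Z\mid\Delta\psi=2\kappa\,\partial_n\psi\mbox{ on }\Gamma\}.$$
Recall that $\X\subset W^{1,6}$, $\Z\subset C^1(\bar\Omega)$, $\Y\subset C^2(\bar\Omega)$, and that $\partial_n$ maps $\X$ into $L^2(\Gamma)$. On $H^2\cap H^1_0$ let
$$a(\psi,\zeta)=\int_\Omega\Delta\psi\,\Delta\zeta-2\int_\Gamma\kappa\,\partial_n\psi\,\partial_n\zeta=2(D\nabla^\perp\psi,D\nabla^\perp\zeta).$$
For $\psi\in\Y$ this equals $\langle\Delta^2\psi,\zeta\rangle$. Since $\Omega$ is not a disc, $a$ is coercive \cite{DV}, although not uniformly in $\Omega$. The Lax--Milgram lemma and Dirichlet regularity, applied in turn to $\Delta\psi$ and $\psi$, show that $\Delta^2:\Y\to W^{-1,3}$ is an isomorphism and that
\begin{equation}\label{stokes}
\|\psi\|_{H^3}\le K\|\Delta^2\psi\|_{H^{-1}},\qquad\|\psi\|_{H^4}\le K\|\Delta^2\psi\|_2\qquad(\psi\in\Y).
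\end{equation}

Given $\psi\in\Y$, let $\Phi_t$ be the flow of $v=\nu^{-1}\nabla^\perp\psi$, and define
$$T=v\cdot\nabla,\qquad S\phi=(I+\alpha T)^{-1}\phi=\int_0^\infty e^{-t}\phi\circ\Phi_{-\alpha t}\,dt,\qquad B=TS,\qquad L=-\Delta+B .$$
Thus $\alpha B=I-S$, while $S=I$ and $B=T$ if $\alpha=0$. The operator $S$ preserves positivity, constants and integrals, and is a contraction in every $L^p$. Both $S$ and $B$ commute with multiplication by functions of $\psi$. The adjoints $S^*$, $B^*$ and $L^*=-\Delta+B^*$ are obtained by reversing $v$.

The curl of (\ref{state}) is $-\Delta\omega+Tq=f$. For $\alpha>0$ this says $q+\alpha Tq=\omega+\alpha f$. Hence, for all $\alpha\geq 0$, (\ref{state}) is equivalent to
\begin{equation}\label{vort}
\psi\in\Y,\qquad L\omega=Sf,
\end{equation}
and then $q=S(\omega+\alpha f)$. For bounded $f$, elliptic regularity gives $\omega\in W^{2,p}$ for all $p<\infty$, so $\psi\in C^3(\bar\Omega)$. Testing (\ref{vort}) with $\psi$ gives the energy identity
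\begin{equation}\label{energy}
a(\psi,\psi)=-(f,\psi).
\end{equation}
Finally, for $\zeta\in\Z$ and $\chi\in\X$ we put
$$\ell(\zeta,\chi)=\int_\Omega\Delta\zeta\,L^*\chi+2\int_\Gamma\kappa\,\partial_n\zeta\,\partial_n\chi,\qquad[\chi]=\|L^*\chi\|_{3/2}.$$
If $\zeta\in\Y$, then $\ell(\zeta,\chi)=\langle L\Delta\zeta,\chi\rangle$.

\subsection{Auxiliary results}

The first lemma is well known for $\alpha=0$; see for instance \cite{BKNR} for bounds independent of the drift.

\begin{lemma}\label{max}
Let $F\in L^\infty$ and $b\in H^1\cap C(\bar\Omega)$. There is a unique $\phi\in b+H^1_0$ with $L\phi=F$. If $F\ge0$, then $\phi\ge\min_\Gamma b$. If $b=0$, then $\|\nabla\phi\|_2^2\le(F,\phi)$ and $\|\phi\|_\infty\le C\|F\|_\infty$.
\end{lemma}
\pf Let $G$ be convex with Lipschitz derivative. By convexity and Jensen's inequality,
$(\phi-S\phi)G'(\phi)\ge G(\phi)-SG(\phi)$, and the right side has integral zero. So $(B\phi,G'(\phi))\ge0$ if $\alpha>0$. This quantity vanishes if $\alpha=0$. The term $B\phi$ can therefore be dropped when we test with $\phi$ or with its truncations. The assertions follow from the Lax--Milgram lemma and Stampacchia's truncation method. \eop

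The subscript $0$ in $S_0$, $B_0$, $L_0$, $\ell_0$, $[\cdot]_0$ refers to the objects defined as above on $\DD$, with $T_0=R\,\partial_\vartheta$ in place of $T$. The next three lemmas hold for all $R\in\mathbb R$ and $\alpha\ge0$, with absolute constants. They are proved in the appendix.

\begin{lemma}\label{D1}
The operator $L_0:\X(\DD)\to L^{3/2}(\DD)$ is an isomorphism, and $\|\chi\|_\X+\|B_0\chi\|_{3/2}\le C\|L_0\chi\|_{3/2}$. The same holds for $L_0^*$ and $B_0^*$.
\end{lemma}

\begin{lemma}\label{D2}
If $\zeta\in\Z(\DD)$ and $|\ell_0(\zeta,\chi)|\le\Lambda[\chi]_0$ for all $\chi\in\X(\DD)$, then $\|\zeta\|_\Z\le C(\Lambda+|\zeta(0)|)$.
\end{lemma}

\begin{lemma}\label{D3}
Let $\theta_0$ solve $L_0\theta_0=0$ with a trigonometric polynomial as boundary value. There is $\zeta_0\in\Z(\DD)$ such that $\zeta_0(0)=0$,
$$\ell_0(\zeta_0,\chi)=-(S_0\theta_0,B_0^*\chi)\quad\mbox{for all }\chi\in\X(\DD),\qquad\mbox{and}\qquad\int_\DD\theta_0\Delta\zeta_0-\int_{\partial\DD}\theta_0\,\partial_r\zeta_0\ge0 .$$
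\end{lemma}

\section{State equation}

Throughout this section $u\in\CM$, $\curl u\not\equiv0$, and $\psi$ is an arbitrary solution of (\ref{vort}).

\subsection{A priori estimates}

\begin{proposition}\label{rigid}
The number $m=\min\omega$ is positive, $\|\omega-m\|_\infty\le C\eps m$, and $\|f\|_\infty\le C\eps^2m$.
\end{proposition}
\pf Put $\theta=\omega-m\ge0$, $\delta=\|f\|_\infty$ and $\mu=\eps|m|$. Write $\psi=\frac m2\psi_*+\phi$, so that $\Delta\phi=\theta$.

{\it Step 1. A weighted $L^1$ bound.} By (\ref{torsion}), the slip condition becomes
\begin{equation}\label{avg}
\theta(x')=2\kappa(x')\int_\Omega P(x,x')\theta(x)\,dx+O(\mu),\qquad x'\in\Gamma .
\end{equation}
Since $L\theta=Sf\ge0$, Lemma \ref{max} shows that $\theta$ vanishes at some $x'\in\Gamma$. At this point (\ref{avg}) and (\ref{poisson}) give
\begin{equation}\label{L1}
\int_\Omega\theta\,d\le C\mu .
\end{equation}
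In particular $m\ne0$, for otherwise $\psi=0$ and $f=0$.

{\it Step 2. An $L^2$ bound.} Write $\theta=\theta_1+\theta_2$, where $L\theta_1=Sf$ and $\theta_1|_\Gamma=0$. Then $\theta_1\ge0$ and $0\le\theta_2\le\bar\theta:=\max_\Gamma\theta$, so both functions satisfy (\ref{L1}). Let $A=\|\nabla\theta_1\|_2$. By Lemma \ref{max} and Hardy's inequality,
$$A^2\le\delta\|\theta_1\|_1,\qquad\|\theta_1\|_1^2\le\int\theta_1d\int\frac{\theta_1}d\le C\mu A .$$
Hence $A^3\le C\delta^2\mu$. Nash's inequality gives $\|\theta_1\|_2^2\le C\|\theta_1\|_1A\le C\delta\mu$.

Next we split the integral in (\ref{avg}) at $|x-x'|=\rho$. On the inner part we use $P\le C/d$ for $\theta_1$, and $P\le C/|x-x'|$ for $\theta_2$. For every $\rho>0$ this gives
$$\int P\theta_1\le C(\rho^{-2}\mu+\rho A),\qquad\int P\theta_2\le C(\rho^{-2}\mu+\rho\bar\theta).$$
Optimize $\rho$ in the first bound and take a small fixed $\rho$ in the second. Then (\ref{avg}) yields
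\begin{equation}\label{bar}
\bar\theta\le C(\mu+\mu^{1/3}A^{2/3})\le C(\mu+\mu^{5/9}\delta^{4/9}).
\end{equation}
By Young's inequality, $\|\theta\|_2^2\le C(\mu^2+\delta\mu)$. With (\ref{torsion}) we obtain $a(\psi,\psi)=2\|Dy\|_2^2\le C(\mu^2+\delta\mu)$.

{\it Step 3. The energy balance.} By (\ref{energy}), $a(\psi,\psi)=-\frac m2(f,\psi_*)-(f,\phi)$. Here $-(f,\psi_*)\ge c\delta$ by (\ref{cone}). Since $\phi\le0$, we also have
$$0\le-(f,\phi)\le-\delta\int\phi=-\tfrac\delta2(\theta,\psi_*)\le C\delta\mu .$$
If $m<0$, then $0\le a(\psi,\psi)\le(C\eps-c)\delta|m|<0$, which is absurd. So $m>0$ and $c\,\delta m\le C(\eps^2m^2+\eps\delta m)$. This proves $\delta\le C\eps^2m$. Finally $\|\theta\|_\infty\le C\delta+\bar\theta\le C\eps m$, by Lemma \ref{max} and (\ref{bar}). \eop

For the rest of this section we divide $\psi$, $\omega$, $\theta$, $q$ and $f$ by $m/2$ and keep their names. The operators $T,S,B,L$ are not changed, so $T=R\{\psi,\cdot\}$ with $R=m/(2\nu)$. We now have
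\begin{equation}\label{norm}
\Delta\psi=2+\theta,\quad L\theta=Sf,\quad\|\theta\|_\infty\le C\eps,\quad\|f\|_\infty\le C\eps^2,\quad\|\psi-\tfrac12(|x|^2-1)\|_{W^{2,p}}\le C\eps\ \ (p<\infty),
\end{equation}
and $|\psi|\asymp d$. A minimum point of $\psi$ lies within $O(\eps)$ of the origin. We move the origin to it, which preserves (\ref{norm}), and we put $\Psi=\psi-\psi(0)$.

\begin{lemma}\label{diss}
The dissipation $E=a(\psi,\psi)$ satisfies $E\ge c\,\eps^{20/7}$.
\end{lemma}
\pf By Korn's inequality, $\nabla^\perp\psi$ is within $C\sqrt E$ of a rigid motion in $H^1$. By (\ref{norm}), $\sqrt E\le C\eps$ and this motion is $(1+O(\eps))(x-x_*)^\perp$ for some point $x_*$. On $\Gamma$ put $p_1=(x-x_*)\cdot\tau$ and $p_2=(x-x_*)\cdot n$. As $\nabla^\perp\psi$ is tangent, $\|p_1\|_{L^2(\Gamma)}\le C\sqrt E$.

The Frenet formulas give $p_1'=1-\kappa p_2$ and $p_2'=\kappa p_1$. By the second, $p_2$ is constant up to $O(\sqrt E)$. Integrating the first, and using $\int\kappa=|\Gamma|$, we get $p_2=1+O(\sqrt E)$. Thus $\kappa-1=-p_1'+O(\sqrt E)$, and $\|\kappa-1\|_{H^{-1}(\Gamma)}\le C\sqrt E$. By interpolation,
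$$\eps\le C\|\kappa-1\|_{H^{-1}}^{7/10}\|\kappa-1\|_{H^4}^{3/10}\le CE^{7/20}.$$
\eop

A small bound on $\|\theta\|_\infty$ does not by itself control the shape of the smallest streamlines. The next lemma does so.

\begin{lemma}\label{centre}
We have $|\nabla\psi(x)-x|\le C\eps|x|$ in $\Omega$, and $\|\nabla^2\psi-I\|_{L^2(\DD_r)}\le C\eps r$ for $r\le\frac12$.
\end{lemma}
\pf Put
$$Q(r)=r^{-1}\|\nabla\psi-x\|_{L^\infty(\DD_r)}+r^{-1}\|\nabla^2\psi-I\|_{L^2(\DD_r)} .$$
By (\ref{norm}), $Q\le C\eps$ on $[\frac1{16},\frac12]$. Let $\rho$ be the infimum of the $r>0$ such that $Q\le\frac1{10}$ on $[r,\frac12]$. We show that $Q\le C\eps$ on $(\rho,\frac18]$. By continuity this forces $\rho=0$ and proves the lemma.

Let $\rho<r\le\frac14$. Then $\Psi\le\frac35r^2$ in $\DD_r$ and $\Psi\ge\frac85r^2$ outside $\DD_{2r}$. So there is a cut-off $\eta$, \emph{which is a function of $\psi$}, equal to $1$ in $\DD_r$ and to $0$ outside $\DD_{2r}$, with $|\nabla\eta|\le C/r$. Let $k$ be the mean of $\theta$ on $\DD_{2r}\setminus\DD_r$, and test $L\theta=Sf$ with $\eta^2(\theta-k)$. The term containing $B$ is nonnegative because $B$ commutes with $\eta$. Therefore
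$$e(r):=\int_{\DD_r}|\nabla\theta|^2\le\frac C{r^2}\int_{\DD_{2r}\setminus\DD_r}|\theta-k|^2+C\eps^2r^2\le C\big(e(2r)-e(r)\big)+C\eps^2r^2 .$$
The first inequality gives $e(\frac14)\le C\eps^2$. Filling the hole \cite{Wi} and iterating, we get $e(r)\le C\eps^2r^{2\gamma}$ on $(\rho,\frac14]$, with a fixed $\gamma>0$.

Now fix $r\in(\rho,\frac18]$, and let $k$ be the mean of $\theta$ on $\DD_r$. Poincar\'e's inequality on dyadic discs gives $s^{-2}\int_{\DD_s}|\theta-k|\le C\eps s^\gamma$ for $r\le s\le\frac14$. Let $\phi_1$ and $\phi_2$ be the Newtonian potentials of the restrictions of $\theta-k$ to $\DD_{2r}$ and to $\DD_{1/4}\setminus\DD_{2r}$. The Calder\'on--Zygmund inequality gives $\|\nabla^2\phi_1\|_4\le C\eps r^{1/2}$. In $\DD_r$,
$$|\nabla^2\phi_2|\le C\int_{\DD_{1/4}\setminus\DD_{2r}}|\theta-k|\,|x|^{-2}\,dx\le C\eps .$$
The function $\psi+\frac12-\frac{2+k}4|x|^2-\phi_1-\phi_2$ is harmonic and $O(\eps)$ in $\DD_{1/4}$. Hence $\|\nabla^2\psi-I\|_{L^4(\DD_r)}\le C\eps r^{1/2}$. Since $\nabla\psi(0)=0$, the inequalities of Morrey and H\"older give $Q(r)\le C\eps$. \eop

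Thus the origin is the only stagnation point, $\Psi\asymp|x|^2$, and $|\Phi_t(x)|\asymp|x|$. Let $N=\nabla\psi/|\nabla\psi|^2$. From $N\cdot\nabla\psi=1$ one gets $N\cdot\nabla v-v\cdot\nabla N=-(\dv N)v$, and therefore
\begin{equation}\label{flow}
\nabla\Phi_t\,v=v\circ\Phi_t,\qquad\nabla\Phi_t\,N=N\circ\Phi_t-\Big(\int_0^t(\dv N)\circ\Phi_s\,ds\Big)\,v\circ\Phi_t .
\end{equation}
The fields $N$ and $v$ are orthogonal, with $|N|\asymp|x|^{-1}$, $|v|\asymp R|x|$ and $|\dv N|\le K|x|^{-2}$. We deduce the familiar linear growth
\begin{equation}\label{lin}
\|\nabla\Phi_t\|_\infty\le K(1+|t|).
\end{equation}
In particular $S$ and $S^*$ preserve $W^{1,p}$ and $W_0^{1,p}$ for $1<p<\infty$.

\subsection{Straightening the streamlines}

By Lemma \ref{centre}, the map $\Theta(x)=(\Psi(x)/|\psi(0)|)^{1/2}\,x/|x|$ is a homeomorphism of $\bar\Omega$ onto $\bar\DD$ which sends streamlines to circles. We write $\tilde\phi=\phi\circ\Theta^{-1}$.

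\begin{lemma}\label{coord}
The map $\chi\mapsto\tilde\chi$ is an isomorphism of $\X(\Omega)$ onto $\X(\DD)$, with uniform bounds. The area element, the boundary length element and $\partial_n\chi$ change by factors $1+O(\eps)$. For $\chi\in\X$ and continuous $\phi$,
\begin{align}
&\|\widetilde{\Delta\chi}-\Delta\tilde\chi\|_{3/2}\le C\eps\|\chi\|_\X,\qquad\|\widetilde{S\phi}-S_0\tilde\phi\|_3\le C\eps\|\phi\|_3,\label{c1}\\
&\|\widetilde{B\chi}-B_0\tilde\chi\|_{3/2}+\|\widetilde{L\chi}-L_0\tilde\chi\|_{3/2}\le C\eps\|L_0\tilde\chi\|_{3/2},\label{c2}\\
&\|\chi\|_\X+\|B\chi\|_{3/2}\le C\|L\chi\|_{3/2}.\label{c3}
\end{align}
The same holds for the adjoint operators.
\end{lemma}
\pf Lemma \ref{centre} and $|\psi(0)|=\frac12+O(\eps)$ give
$$|\nabla\Theta-I|\le C\eps,\qquad|\nabla^2\Theta|\le C|x|^{-1}\left(\eps+|\nabla^2\psi-I|\right).$$
So $\|\nabla^2\Theta\|_{L^2(U)}\le C\eps$ when $U$ is $\Omega\setminus\DD_{1/2}$ or a dyadic annulus in $\DD_{1/2}$. On each such set, the inequalities of H\"older and Sobolev give
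$$\big\|\,|\nabla^2\Theta|\,\phi\big\|_{L^{3/2}(U)}\le C\eps\|\phi\|_{L^6(U)}\le C\eps\big\|\,|\nabla\phi|+|\phi|/|x|\,\big\|_{L^{3/2}(U)}.$$
Summing and using Hardy's inequality, we get $\||\nabla^2\Theta|\phi\|_{3/2}\le C\eps\|\phi\|_{W^{1,3/2}}$. The same is true for $\Theta^{-1}$. The chain rule now proves the assertions up to the first inequality in (\ref{c1}).

Since $\psi=|\psi(0)|(|\Theta|^2-1)$, we have $\widetilde{T\phi}=h\,T_0\tilde\phi$ with $\|h-1\|_\infty\le C\eps$. Hence
$(I+\alpha T_0)\widetilde{S\phi}=\tilde\phi+(h^{-1}-1)\,\alpha\widetilde{B\phi}$, and so
$$\widetilde{S\phi}-S_0\tilde\phi=S_0\big((h^{-1}-1)(\tilde\phi-\widetilde{S\phi})\big),\qquad\widetilde{B\chi}-B_0\tilde\chi=S_0\big((1-h^{-1})\widetilde{B\chi}\big).$$
The last identity is also true for $\alpha=0$. This completes (\ref{c1}) and gives $\|\widetilde{B\chi}-B_0\tilde\chi\|_{3/2}\le C\eps\|B_0\tilde\chi\|_{3/2}$. Lemma \ref{D1} then yields (\ref{c2}) and (\ref{c3}). \eop

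At large $R$ the vorticity has a boundary layer, so its gradient has to be measured with a weight.

\begin{lemma}\label{grad}
We have $\|d\,\nabla\theta\|_3+\|d^{3/2}\nabla\theta\|_6\le C\eps$. Moreover $|\theta(x)-\theta(0)|\le C\eps|x|^{2/3}$ in $\Omega$, $|\nabla^2\psi|\le C$ in $\DD_{1/2}$, and $\|d\,\nabla^3\psi\|_3\le C$.
\end{lemma}
\pf Test $L\theta=Sf$ with $|\psi|\theta$. The term containing $B$ is nonnegative, and $\int\nabla\psi\cdot\nabla\theta^2=O(\eps^2)$ by Green's formula. So $\|d^{1/2}\nabla\theta\|_2\le C\eps$. Next, $\chi=|\psi|^{3/2}\theta$ belongs to $\X$, and
$$L\chi=|\psi|^{3/2}Sf-2\nabla|\psi|^{3/2}\cdot\nabla\theta-\theta\,\Delta|\psi|^{3/2}.$$
This is $O(\eps)$ in $L^{3/2}$, because $d^{-1/2}\in L^{3/2}$. By (\ref{c3}), $\|\nabla\chi\|_6\le C\eps$, whence $\|d^{3/2}\nabla\theta\|_6\le C\eps$. H\"older's inequality gives
$\|d\nabla\theta\|_3^2\le\|d^{1/2}\nabla\theta\|_2\|d^{3/2}\nabla\theta\|_6\le C\eps^2$.

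The two pointwise bounds follow from Morrey's inequality and interior regularity. Interior estimates on Whitney discs give $\|d\nabla^3\psi\|_3\le C(\|d\nabla\theta\|_3+\|\nabla^2\psi\|_3)\le C$. \eop

\subsection{Linearized state equation}

As will be verified in Section 5, the homogeneous linearized equation is
\begin{equation}\label{linear}
\ell(\zeta,\chi)+\mathcal I(\zeta,\chi)=0\quad\mbox{for all }\chi\in\X,\qquad\mbox{where}\quad\mathcal I(\zeta,\chi)=-R\int_\Omega q\,\{\zeta,S^*\chi\}.
\end{equation}
Despite the factor $R$, the form $\mathcal I$ is small on a hyperplane.

\begin{lemma}\label{key}
If $\zeta\in\Z$ and $\zeta(0)=0$, then $|\mathcal I(\zeta,\chi)|\le C\eps\|\zeta\|_\Z\,[\chi]$ for all $\chi\in\X$.
\end{lemma}
\pf Let $\|\zeta\|_\Z=[\chi]=1$ and $\varphi=S^*\chi$. By (\ref{c3}), $\|\chi\|_\X+\|B^*\chi\|_{3/2}\le C$. Since $q=2+S\theta+\alpha Sf$ and constants do not contribute,
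$$\mathcal I=I(\theta)+\alpha I(f),\qquad\mbox{where}\quad I(k)=-R\int Sk\,\{\zeta,\varphi\}.$$

{\it Step 1. The displacement field.} Put $X=\zeta N$ and $\partial_X=X\cdot\nabla$. We have $|\zeta|\le C\min(|x|,d)$. Outside $\DD_{1/4}$,
$$|\nabla^2X|\le C\left(|\nabla^2\zeta|+|\nabla^2\psi|+|\nabla^2\psi|^2+d\,|\nabla^3\psi|\right).$$
Lemma \ref{grad} and the embedding $W^{2,3}\subset C^1$ therefore give
\begin{equation}\label{X}
|X|\le Cd,\qquad\|X\|_{W^{2,3}(\Omega\setminus\DD_{1/4})}\le C,\qquad|\nabla X|\le C|x|^{-1}.
\end{equation}
Resolving gradients along $N$ and $v$ gives the pointwise identity $R\zeta\{\phi,\varphi\}=\partial_X\phi\,T\varphi-\partial_X\varphi\,T\phi$. Also $T\varphi=-B^*\chi$. For $k\in W^{1,6}$ it follows that
\begin{equation}\label{I1}
I(k)=R\int\zeta\,\{Sk,\varphi\}=-\int B^*\chi\;\partial_XSk-\int Bk\;\partial_X\varphi .
\end{equation}

{\it Step 2. The term $I(\theta)$.} Insert $S\theta=\theta-\alpha B\theta$ and $\varphi=\chi-\alpha B^*\chi$ in (\ref{I1}), and integrate by parts:
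$$I(\theta)=-\int B^*\chi\;\partial_X\theta-\int(\dv X)(\theta-S\theta)\,B^*\chi-\int B\theta\;\partial_X\chi .$$
The first integral is at most $C\|d\nabla\theta\|_3\le C\eps$ in modulus. The second is $O(\eps)$, because $|\theta-S\theta|\le C\eps|x|^{2/3}$ and $|x|^{-1/3}\in L^3$. In the third we use $B\theta=\Delta\theta+Sf$. The part with $Sf$ is $O(\eps^2)$. Since $X$ vanishes on $\Gamma$,
$$-\int\Delta\theta\;\partial_X\chi=\int\partial_i\theta\,X_j\,\partial_{ij}\chi+\int\partial_i\theta\,\partial_iX_j\,\partial_j\chi .$$
The first term is again bounded by $C\|d\nabla\theta\|_3$. Split the second with a fixed cut-off $\eta$, equal to $1$ near $\bar\DD_{1/4}$ and supported in $\DD_{1/2}$. The inner part is bounded by
$$C\|\nabla\theta\|_{L^6(\DD_{1/2})}\big\||x|^{-1}\big\|_{3/2}\|\nabla\chi\|_6\le C\eps .$$
The outer part is $\int\nabla\theta\cdot Y$, where $Y_i=(1-\eta)\partial_iX_j\partial_j\chi$ is bounded in $W^{1,1}$ by (\ref{X}). Green's formula bounds it by $C\|\theta\|_\infty\le C\eps$.

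{\it Step 3. The term $\alpha I(f)$.} Here $\alpha>0$. Multiply (\ref{I1}) by $\alpha$ and integrate its first term by parts:
$$\alpha I(k)=\int Sk\,\big(\partial_X\chi+(\chi-\varphi)\dv X\big)-\int k\,\partial_X\varphi .$$
Both sides are continuous in $k\in L^3$, so we may take $k=f$. As $\|\varphi\|_\infty\le\|\chi\|_\infty\le C$, the first integral is $O(\eps^2)$. For the second, differentiate $\varphi=\int_0^\infty e^{-t}\chi\circ\Phi_{\alpha t}\,dt$ by means of (\ref{flow}). Fubini's theorem and $\alpha S^*T\chi=\varphi-\chi$ give
$$N\cdot\nabla\varphi=S^*\big(N\cdot\nabla\chi+(\chi-\varphi)\dv N\big).$$
Now $|\zeta|\le C\sqrt\Psi$, and $\sqrt\Psi$ commutes with $S^*$. Hence
$$\|\partial_X\varphi\|_1\le C\Big(\|\nabla\chi\|_1+\big\||x|^{-1}\nabla^2\psi\big\|_1\Big)\le C,$$
and $\alpha I(f)=O(\eps^2)$. \eop

\begin{proposition}\label{kernel}
The only $\zeta\in\Z$ satisfying $(\ref{linear})$ is $\zeta=0$.
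\end{proposition}
\pf Write $\zeta=s\psi+\zeta_1$ with $\zeta_1(0)=0$, and let $Z=\|\zeta_1\|_\Z$.

{\it Step 1. Reduction to the direction $\psi$.} We have $\ell(\psi,\chi)=(Sf,\chi)$ and
$$\mathcal I(\psi,\chi)=(q,B^*\chi)=(S\theta,B^*\chi)+(Sf,\chi-S^*\chi).$$
By (\ref{linear}) and Lemma \ref{key},
$$\ell(\zeta_1,\chi)=-s(S\theta,B^*\chi)+O(|s|\eps^2+\eps Z)[\chi].$$
Define $\hat\zeta\in\Z(\DD)$ by $\Delta\hat\zeta=\widetilde{\Delta\zeta_1}$. Then $\|\hat\zeta\|_\Z\asymp Z$, and $\|\hat\zeta-\tilde\zeta_1\|_\X\le C\eps Z$ by (\ref{c1}). In particular,
\begin{equation}\label{hat}
|\hat\zeta(0)|+\|\partial_r\hat\zeta-\widetilde{\partial_n\zeta_1}\|_{L^2(\partial\DD)}\le C\eps Z .
\end{equation}
Lemma \ref{coord} now transfers the equation to the disc:
\begin{equation}\label{disc}
\ell_0(\hat\zeta,\chi)=-s(S_0\tilde\theta,B_0^*\chi)+O(|s|\eps^2+\eps Z)[\chi]_0\qquad\mbox{for all }\chi\in\X(\DD).
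\end{equation}
Lemmas \ref{D1} and \ref{D2} give $Z\le C\eps(|s|+Z)$, so $Z\le C\eps|s|$. If $s=0$ we are done. Otherwise we may take $s=1$, and we look for a contradiction.

{\it Step 2. A lower bound for $a(\psi,\zeta_1)$.} Choose a trigonometric polynomial that is uniformly within $\eps^2$ of $\tilde\theta|_{\partial\DD}$. Let $\theta_0$ and $\zeta_0$ be the corresponding functions of Lemma \ref{D3}. By Green's formula,
$$\int_\Omega\theta\,L^*\chi+\int_\Gamma\theta\,\partial_n\chi=(Sf,\chi),\qquad\int_\DD\theta_0\,L_0^*\tilde\chi+\int_{\partial\DD}\theta_0\,\partial_r\tilde\chi=0 .$$
Transfer the first identity to $\DD$ and subtract. This gives $(\tilde\theta-\theta_0,L_0^*\tilde\chi)=O(\eps^2)[\tilde\chi]_0$. As $L_0^*$ is onto, $\|\tilde\theta-\theta_0\|_3\le C\eps^2$. By (\ref{disc}), $\ell_0(\hat\zeta-\zeta_0,\chi)=O(\eps^2)[\chi]_0$. Lemma \ref{D2} and (\ref{hat}) then give $\|\hat\zeta-\zeta_0\|_\Z\le C\eps^2$. Since $2\kappa\partial_n\psi=2+\theta$ on $\Gamma$, and both $\theta$ and $\zeta_1$ are $O(\eps)$,
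\begin{equation}\label{mono}
a(\psi,\zeta_1)=\int_\Omega\theta\,\Delta\zeta_1-\int_\Gamma\theta\,\partial_n\zeta_1=\int_\DD\theta_0\Delta\zeta_0-\int_{\partial\DD}\theta_0\,\partial_r\zeta_0+O(\eps^3)\ge-C\eps^3 .
\end{equation}

{\it Step 3. The linearized energy identity.} Take $\chi=\psi$ in (\ref{linear}). Since $S^*\psi=\psi$ and $B^*\psi=0$, we have $\ell(\zeta,\psi)=-a(\psi,\zeta)$. Since $Tq=f+\Delta\omega$, we have $\mathcal I(\zeta,\psi)=(q,T\zeta)=-(f,\zeta)-a(\psi,\zeta)$. Using (\ref{energy}) and (\ref{mono}), we find
$$0=2a(\psi,\zeta)+(f,\zeta)=E+2a(\psi,\zeta_1)+(f,\zeta_1)\ge E-C\eps^3 .$$
As $\frac{20}7<3$ and $\eps>0$, this contradicts Lemma \ref{diss} when $\eps_0$ is small. \eop

\section{Analysis of the control-to-state mapping}

From now on $\eps_0$ is fixed, and we return to the original, unnormalized variables. Indicating the dependence on $\psi$ by a subscript, we write (\ref{vort}) as $\mathcal G(\psi,f)=0$, where
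$$\mathcal G:\Y\times L^3\to W^{-1,3},\qquad\mathcal G(\psi,f)=-\Delta^2\psi+B_\psi\Delta\psi-S_\psi f .$$
The flow depends continuously on $\psi$. Hence $S_\psi$ is strongly continuous in $\psi$ as an operator on $L^3$, and $\mathcal G$ is continuous.

\begin{proposition}\label{C1}
Let $u\in\CM$ and $\mathcal G(\psi,f)=0$. Then $\mathcal G$ is of class $C^1$ near $(\psi,f)$, and $\partial_f\mathcal G=-S_\psi$. The derivative $\mathcal L=\partial_\psi\mathcal G(\psi,f)$ is an isomorphism of $\Y$ onto $W^{-1,3}$, given by
\begin{equation}\label{calL}
\langle\mathcal L\zeta,\chi\rangle=-\langle\Delta^2\zeta,\chi\rangle-(\Delta\zeta,T\varphi)-\nu^{-1}(q,\{\zeta,\varphi\}),\qquad\varphi=S^*\chi,\quad\chi\in W_0^{1,3/2}.
\end{equation}
\end{proposition}
\pf For $\alpha=0$ the map $\mathcal G$ is polynomial, and (\ref{calL}) is immediate. For $\alpha>0$,
$$\mathcal G=-\Delta^2\psi+\alpha^{-1}\big(\Delta\psi-S_\psi(\Delta\psi+\alpha f)\big),$$
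so we must differentiate $(\psi,k)\mapsto S_\psi k$ from $\Y\times L^3$ into $W^{-1,3}$.

The bound (\ref{lin}) holds at $\psi$. This includes the case $f=0$, in which $\psi=0$ by (\ref{energy}). Choose $t_0>0$ with $\|\nabla\Phi_{\alpha t_0}\|_\infty<e^{t_0/2}$. This inequality persists for the flows $\Phi'$ of all $\psi'$ near $\psi$, and iteration gives $\|\nabla\Phi'_{\alpha t}\|_\infty\le Ke^{t/2}$ for $t\ge0$. So the operators $S_{\psi'}^*$ are uniformly bounded on $W_0^{1,3/2}$. By duality the $S_{\psi'}$ are uniformly bounded on $W^{-1,3}$, and by density they are strongly continuous in $\psi'$ on that space. The resolvent identity
$$S_{\psi'+\zeta}\,k-S_{\psi'}k=-\tfrac\alpha\nu\,S_{\psi'+\zeta}\dv\big((S_{\psi'}k)\nabla^\perp\zeta\big)$$
shows that the G\^ateaux derivative at $(\psi',k)$ is the composition of $S_{\psi'}$ with
$$(\zeta,k_1)\longmapsto k_1-\tfrac\alpha\nu\dv\big((S_{\psi'}k)\nabla^\perp\zeta\big).$$
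The latter operator is compact from $\Y\times L^3$ to $W^{-1,3}$, and is norm continuous in $(\psi',k)$. The composition is therefore norm continuous. This proves the $C^1$ property and (\ref{calL}).

The operator $\mathcal L+\Delta^2$ is bounded for the norm of $\Z$, hence compact on $\Y$. So $\mathcal L$ is Fredholm of index zero. If $f=0$, then $\mathcal L=-\Delta^2$. Otherwise $\mathcal L\zeta=0$ implies (\ref{linear}), and $\zeta=0$ by Proposition \ref{kernel}. \eop

We also record bounds for fixed $\Omega$ and $\nu$. Suppose that $u\in\CM$ stays bounded in $L^2$ and that $\alpha$ stays bounded. Then $f$ is bounded in $L^\infty$ by (\ref{cone}), and $y$ is bounded in $H^1$ by (\ref{energy}). Proposition \ref{rigid} gives $\|\omega\|_\infty\le C\|\omega\|_2$, and $q=S(\omega+\alpha f)$. Regarding (\ref{state}) as a Stokes system with right side $u-qy^\perp$, we conclude that
\begin{equation}\label{bounds}
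\|\omega\|_\infty+\|q\|_\infty+\|y\|_{H^2}\le K .
\end{equation}

\section{Adjoint equation}

\begin{proposition}\label{adjoint}
Let $u\in\CM$, let $y$ solve $(\ref{state})$, and let $F\in L^2(\Omega)$. There is a unique $p\in H$ such that $(\mathcal A_y\phi,p)=(F,\phi)$ for all $\phi\in W\cap H^3(\Omega)$. If $w\in L^2$, $\curl w\in L^3$ and $\mathcal L\zeta=\nu^{-1}S\curl w$, then $(F,\nabla^\perp\zeta)=(p,w)$.
\end{proposition}
\pf Write $p\in H$ as $-\nu^{-1}\nabla^\perp\varphi$ with $\varphi\in H^1_0$. Put $\chi=\varphi-\alpha T\varphi\in L^2$, so that $\varphi=S^*\chi$. For $\zeta\in\Y\cap H^4$, an integration by parts gives
\begin{equation}\label{green}
(\mathcal A_y\nabla^\perp\zeta,p)=-(\Delta^2\zeta,\chi)-(\Delta\zeta,T\varphi)-\nu^{-1}(q,\{\zeta,\varphi\}).
\end{equation}
Suppose that $p$ is a solution. Then (\ref{green}) and (\ref{stokes}) give
\begin{equation}\label{reg}
|\langle\Delta^2\zeta,\chi\rangle|\le K\|\zeta\|_\Z\le K\|\Delta^2\zeta\|_{H^{-1}} .
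\end{equation}
As $\Delta^2\zeta$ ranges over $L^2$, this means that $\chi\in H^1_0$. By (\ref{calL}) and density,
\begin{equation}\label{chi}
\langle\mathcal L\zeta,\chi\rangle=(F,\nabla^\perp\zeta)\qquad\mbox{for all }\zeta\in\Y .
\end{equation}
By Proposition \ref{C1}, (\ref{chi}) has exactly one solution $\chi\in W_0^{1,3/2}$. This proves uniqueness.

Conversely, this $\chi$ satisfies (\ref{reg}) by (\ref{calL}), so $\chi\in H_0^1$. By (\ref{lin}), $\varphi=S^*\chi\in H^1_0$, and (\ref{green}) shows that $p=-\nu^{-1}\nabla^\perp\varphi$ is a solution. Finally, if $\mathcal L\zeta=\nu^{-1}S\curl w$, then (\ref{chi}) gives $(F,\nabla^\perp\zeta)=\nu^{-1}(\curl w,\varphi)=(w,p)$. \eop

\section{Proof of the main results}

{\bf Proof of Theorem \ref{T1}.} Fix $\nu$, $\alpha$ and $u\in\CM$, and let
$$\Sigma=\{(t,\psi)\in[0,1]\times\Y\mid\mathcal G(\psi,tf)=0\}.$$
On $\Sigma$, the function $\Delta^2\psi=B\omega-tSf$ is bounded in $L^2$ by (\ref{bounds}). So $\psi$ is bounded in $H^4$, and $\Sigma$ is compact. Since $tu\in\CM$, Proposition \ref{C1} and the implicit function theorem apply at every point of $\Sigma$. The number of solutions is therefore finite and locally constant in $t$. It equals one at $t=0$ by (\ref{energy}), hence also at $t=1$. The remaining assertions are contained in Proposition \ref{rigid} and Lemma \ref{centre}. \eop

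Denote this solution by $y_\alpha(u)$. The next two proofs use the following consequence of uniqueness:
\begin{equation}\label{cont}
\alpha_j\to\alpha,\quad u_j\rightharpoonup u\mbox{ in }L^2,\quad u_j,u\in\CM\qquad\Longrightarrow\qquad y_{\alpha_j}(u_j)\to y_\alpha(u)\mbox{ in }H^1 .
\end{equation}
Indeed, by (\ref{bounds}) a subsequence of the states converges weakly in $W$, strongly in $H^1$ and uniformly to some $y$. The functions $q_j$ converge weakly in $L^2$ to their distributional limit $q=\omega-\alpha\Delta\omega$. So we may pass to the limit in (\ref{state}). If $\alpha>0$, then $\Delta\omega\in L^2$, and Dirichlet regularity for $\omega$ gives $y\in H^3$. If $\alpha=0$, then $y$ is a weak Navier--Stokes solution. In both cases $y=y_\alpha(u)$, so the whole sequence converges.

\medskip\noindent
{\bf Proof of Theorem \ref{T3}.} A minimizing sequence of controls is bounded in $L^2$, and $U_{ad}$ is weakly closed. Existence follows from (\ref{cont}) and the weak lower semicontinuity of the norm.

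Let $(\bar u,\bar y)$ be optimal and let $u\in U_{ad}$. By Proposition \ref{C1}, the map $t\mapsto y_\alpha(\bar u+t(u-\bar u))$ has a right derivative $\nabla^\perp\zeta$ at $0$, where $\mathcal L\zeta=\nu^{-1}S\curl(u-\bar u)$. Optimality gives
$$(\bar y-y_d,\nabla^\perp\zeta)+\lambda(\bar u,u-\bar u)\ge0 .$$
Proposition \ref{adjoint} with $F=\bar y-y_d$ completes the proof. \eop

\noindent
{\bf Proof of Theorem \ref{T4}.} Let $\hat u$ be optimal for $(P_0)$. By (\ref{cont}),
$$\limsup_j\min(P_{\alpha_j})\le\lim_jJ(\hat u,y_{\alpha_j}(\hat u))=\min(P_0).$$
So $(\bar u_j)$ is bounded, and a subsequence converges weakly to some $\bar u\in U_{ad}$. By (\ref{cont}) again, $\bar y_j\to y_0(\bar u)$ in $H^1$, and
$$\min(P_0)\le J(\bar u,y_0(\bar u))\le\liminf_j\min(P_{\alpha_j}).$$
Thus $\bar u$ is optimal and the optimal values converge. If $\lambda>0$, it follows that $\|\bar u_j\|_2\to\|\bar u\|_2$, which gives strong convergence. \eop

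\noindent
{\bf Proof of Proposition \ref{P2}.} By scaling we take $\nu=1$. We use the classical device of producing two solutions from a kernel of the linearized equation. For small $s>0$ let
$$\Omega=\{(1+s)x_1^2+(1-s)x_2^2<1\},\qquad\xi=\big(-(1-s)x_2,\,(1+s)x_1\big)\in V .$$
Korn's inequality holds uniformly in $s$ on $V_1=\{\phi\in V\mid\int\curl\phi=0\}$. Also
$(D\xi,D\phi)=s\int(\partial_1\phi_2+\partial_2\phi_1)$. Hence there is $w_s\in V_1$, bounded in $H^1$, such that $e=\xi+sw_s$ satisfies $(De,D\phi)=0$ for all $\phi\in V_1$. We have $0<\|De\|_2\le Cs$.

Carry $w_s$ to $\DD$ by a linear change of variables. Along a sequence $s\to0$ it converges weakly in $H^1$ to some $w_0\in V_1(\DD)$, and
$$(Dw_0,D\phi)=-\int_\DD(\partial_1\phi_2+\partial_2\phi_1)\qquad\mbox{for all }\phi\in V_1(\DD).$$
The right side vanishes for compactly supported $\phi$, and equals $2\pi$ for $\phi=\nabla^\perp\big((1-r^2)(x_1^2-x_2^2)\big)$. So $\curl w_0$ is harmonic, nonzero and of mean zero. It is therefore not radial, and there is $\zeta\in C_c^\infty(\DD)$ with $(\curl w_0,\partial_\vartheta\zeta)=1$. For $Y=\nabla^\perp\zeta$ we get
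$$(e\cdot\nabla e,Y)=s\,(\curl w_s,e\cdot\nabla\zeta)=s(1+o(1)).$$

The linearization at $tY$ has the bilinear form
$$\mathcal B_t(z,\phi)=2(Dz,D\phi)+t\,(Y\cdot\nabla z+z\cdot\nabla Y,\phi).$$
For small $t\geq0$ there is a unique $z_t\in e+V_1$ with $\mathcal B_t(z_t,\cdot)=0$ on $V_1$. It is continuous in $t$, and $\|z_t-e\|_{H^1}\le Ct$. Integration by parts gives
$$\mathcal B_t(z_t,e)=2\|De\|_2^2-t(e\cdot\nabla e,Y)-2t\,\big(De\,Y,z_t-e\big)=2\|De\|_2^2-ts(1+o(1))+O(st^2).$$
This is positive at $t=0$ and negative at $t=C_1s$, for a large fixed $C_1$. So it vanishes for some $t\in(0,C_1s)$. For this $t$, the field $z=z_t\ne0$ solves the homogeneous linearized equation, because $V=\mathbb Re\oplus V_1$. By elliptic regularity, $z$ is smooth and satisfies the slip condition. For every $\eta>0$, both $tY+\eta z$ and $tY-\eta z$ solve (\ref{state}) with
$$u=-t\Delta Y+t^2\,Y\cdot\nabla Y+\eta^2z\cdot\nabla z .$$
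For $\eta$ small enough, $\|u\|_{C^1}\le Cs$. \eop

\appendix
\section{Appendix}

On the angular mode $e^{ik\vartheta}$, the operator $B_0$ is multiplication by $b_k=ikR/(1+i\alpha kR)$. Note that $\operatorname{Re}b_k\ge0$.

\medskip\noindent
{\bf Proof of Lemma \ref{D1}.} Let $A=-\Delta$, with Dirichlet conditions, act on $\mathcal E=L^{3/2}(\DD)$. We use two published results.

(a) The family $\{b(b+A)^{-1}\mid\operatorname{Re}b\ge0\}$ is $\mathcal R$-bounded on $\mathcal E$. By \cite{We}, this is equivalent to the classical maximal regularity of the heat equation.

(b) If the families $(\mathcal M_k)_{k\in\mathbb Z}$ and $(k(\mathcal M_{k+1}-\mathcal M_k))_{k\in\mathbb Z}$ are $\mathcal R$-bounded on $\mathcal E$, then $(\mathcal M_k)$ is a Fourier multiplier on $L^{3/2}(\mathbb T;\mathcal E)$, with a norm controlled by the two $\mathcal R$-bounds \cite[Theorem 1.3]{AB}.

For $\mathcal M_k=b_k(b_k+A)^{-1}$ one computes
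$$k(\mathcal M_{k+1}-\mathcal M_k)=\big(1+i\alpha(k+1)R\big)^{-1}\mathcal M_k(I-\mathcal M_{k+1}).$$
So (b) applies, uniformly in $R$ and $\alpha$. Let $F=\sum F_k$ have finitely many angular modes, and put $\chi=\sum(b_k+A)^{-1}F_k$. Then $L_0\chi=F$ and $B_0\chi=\sum\mathcal M_kF_k$. Apply (b) to the function $t\mapsto F(r,\vartheta+t)=\sum e^{ikt}F_k$. Since rotations are isometries of $\mathcal E$, we get $\|B_0\chi\|_{3/2}\le C\|F\|_{3/2}$. Hence $\|\chi\|_\X\le C\|\Delta\chi\|_{3/2}\le C\|F\|_{3/2}$.

General $F$ follow by density, and injectivity follows from $(B_0\chi,\chi)\ge0$. Replacing $R$ by $-R$ gives the statement for the adjoint. \eop

\noindent
{\bf Proof of Lemma \ref{D2}.} By Lemma \ref{D1} and duality, there is $w_1$ with $\|w_1\|_3\le\Lambda$ and $\ell_0(\zeta,\chi)=(w_1,L_0^*\chi)$. Put $w_2=\Delta\zeta-w_1$, and let $b=2\partial_r\zeta$ on $\partial\DD$. Then
$$(w_2,L_0^*\chi)+\int_{\partial\DD}b\,\partial_r\chi=0\qquad\mbox{for all }\chi\in\X(\DD).$$
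The function $b$ is the trace of $2x\cdot\nabla\zeta\in W^{1,3}$. The solution of $L_0w=0$ with boundary value $b$, given by Lemma \ref{max}, satisfies the same identity. Since $L_0^*$ is onto, it equals $w_2$. Thus $\min b\le w_2\le\max b$. On the other hand,
$$b(x')=\int_\DD2P(x,x')\,(w_1+w_2)\,dx,\qquad 2P(x,x')=\frac{1-|x|^2}{\pi|x-x'|^2}.$$
The functions $2P(\cdot,x')$ are probability densities, bounded in $L^{3/2}$. They all dominate $(1-|x|^2)/(4\pi)$, whose integral is $\frac18$. As in Doeblin's argument for Markov kernels, we obtain $\operatorname{osc}b\le C\Lambda+\frac78\operatorname{osc}b$. So $\|\Delta\zeta-k\|_3\le C\Lambda$ for some constant $k$. Finally $\zeta(0)=-k/4+O(\Lambda)$, which bounds $k$. \eop

\noindent
{\bf Proof of Lemma \ref{D3}.} The function $\theta_0$ is smooth and has finitely many angular modes. The same holds for $F=-B_0S_0\theta_0$, whose zero mode vanishes. If $\zeta\in H^2\cap H^1_0$ lies in a mode $k\ne0$ and $\Delta\zeta=w(r)e^{ik\vartheta}$, then $\partial_r\zeta=e^{ik\vartheta}\int_0^1w\,r^{|k|+1}dr$ on $\partial\DD$. The Cauchy--Schwarz inequality gives
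$$a_0(\zeta,\bar\zeta):=\int_\DD|\Delta\zeta|^2-2\int_{\partial\DD}|\partial_r\zeta|^2\ge\tfrac12\int_\DD|\Delta\zeta|^2 .$$
So the form $a_0(\zeta,\bar\chi)+b_k\int\nabla\zeta\cdot\nabla\bar\chi$ is coercive on this mode. Solving mode by mode, we find a real smooth $\zeta_0$ without zero mode such that $L_0\Delta\zeta_0=F$ in $\DD$, and $\zeta_0=0$, $\Delta\zeta_0=2\partial_r\zeta_0$ on $\partial\DD$. In particular $\zeta_0(0)=0$ and $\ell_0(\zeta_0,\chi)=(F,\chi)$.

Apply $I+\alpha T_0$ to the equation and use $B_0\theta_0=\Delta\theta_0$:
$$\Delta^2\zeta_0-R\,\partial_\vartheta\big(\Delta\zeta_0-\alpha\Delta^2\zeta_0\big)=\Delta\theta_0 .$$
Multiply by $\zeta_0$ and integrate. The terms containing $R$ are multiples of $(\nabla\zeta_0,\nabla\partial_\vartheta\zeta_0)$ and $a_0(\zeta_0,\partial_\vartheta\zeta_0)$. They vanish because both forms are symmetric and invariant under rotations. Hence
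$$\int_\DD\theta_0\Delta\zeta_0-\int_{\partial\DD}\theta_0\,\partial_r\zeta_0=(\Delta\theta_0,\zeta_0)=a_0(\zeta_0,\zeta_0)\ge0 .$$
\eop

\end{document}
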